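\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\it Proof}. }{\hfill$\diamond$\medskip}

\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\ldepth}{ldepth}

\begin{document}

\title{Logical Depth with Constant Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The depth of a string $x$ at time $t$ can be measured by the deficiency $\delta$ of its time-bounded a priori probability, or by the number $b$ of bits by which all its $t$-step programs can be compressed. The known relation is $b\le\delta\le b+\min\{K(b),K(t)\}$, up to additive constants. We replace it by the identity $\delta=b+K(b\mid x^*)+O(1)$, where $x^*$ is a shortest program for $x$. This determines logical depth from the least computational depth of a pair $\langle x,y\rangle$, up to a constant in significance and a polynomial in time.

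We also find, within a constant, the best correction term that depends on $b$ alone. It is smaller than $K(b)$ by an amount tending to infinity, and no computable increase of time lowers it. Finally, for reference machines with one work tape, we show that logical depth and the computational depth of $x$ itself agree within a constant in significance when time may grow from $t$ to $2^{O(t^{1/2+\varepsilon})}$, for any fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

A table of chess endgames has a short description, since it follows from the rules of the game. Yet anyone who finds such a table will conclude that a long computation produced it. Depth is meant to justify conclusions of this kind. An object is deep if every account of its origin that takes little time is implausible, and the significance level says, in bits, how implausible.

There are three natural ways to count these bits for a string $x$ and a time $t$. We may compare the probability $Q^t(x)$ that a random program prints $x$ within $t$ steps with the probability $Q(x)$ that it prints $x$ at all. This gives the deficiency $\delta^t(x)=\log(Q(x)/Q^t(x))$, which underlies logical depth. We may ask for the largest number $\beta^t(x)$ of bits by which every $t$-step program for $x$ can be compressed. Or we may compare the shortest $t$-step program with the shortest program, which gives the computational depth $\depth^t(x)=K^t(x)-K(x)$.

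Small discrepancies between these counts matter, because a change of one in the significance level can change logical depth by more than any computable function of the length~\cite{ASV}. We therefore look for relations that lose only a constant number of bits.

{\bf Results:} Our starting point is Theorem 3.5 of Antunes, Matos, Souto and Vit\'anyi~\cite{AMSV}. Its first part amounts to $\delta^t(x)\le\depth^t(x)+O(1)$. The proof of its second part shows that $\depth^t(x)=b$ implies\footnote{In \cite{AMSV} the conclusion is printed as a lower bound on logical depth, whereas the proof gives the upper bound (\ref{old}). We follow the proof.}
\begin{equation}\label{old}
\delta^t(x)\le b+\min\{K(b),K(t)\}+O(1).
\end{equation}
Both parts bound $\delta^t(x)$ from above. The correction term in (\ref{old}) has real content under the weaker hypothesis $\beta^t(x)\le b$, where (\ref{old}) is also known. We determine this term exactly and we prove converses.

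In Section 3 we show that, for $b=\beta^t(x)<\infty$,
\[
\delta^t(x)=b+K(b\mid x^*)+O(1),
\]
with the same time bound on both sides (Theorem~\ref{main}). This implies (\ref{old}). Up to a polynomial change of time, $\beta^t(x)$ is the least computational depth of a pair $\langle x,y\rangle$. We thus obtain a two-sided relation between logical depth and the computational depth of pairs (Theorem~\ref{pairs}).

In Section 4 we show that the optimal correction term depending only on $b$ is, within a constant,
\[
G(b)=K(b,\omega(b))-\omega(b),\qquad\text{where }\ \omega(b)=\Big\lfloor-\log\sum_{n\ge b}Q(n)\Big\rfloor .
\]
It remains optimal after any computable increase of time (Theorem~\ref{optimal}). The difference $K(b)-G(b)$ tends to infinity, and $G(b)=O(\log K(b))$ for infinitely many $b$.

In Section 5 we assume, as in \cite{AMSV}, that the reference machine has one work tape. We prove that for every $\varepsilon>0$ there is a $c$ such that
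\[
\depth^T(x)\le\delta^t(x)+c\qquad\text{for }T\ge2^{c\,t^{1/2+\varepsilon}}
\]
(Theorem~\ref{onetape}). We do not settle whether a polynomial $T$ suffices. We show that, if the reference machine simulates one-work-tape machines with constant slowdown, any exponent below $1/2$ would yield a superquadratic time lower bound for randomized one-tape machines.

{\bf Previous work:} Bennett~\cite{Ben} introduced logical depth and considered all three ways of counting. Computational depth was developed by Antunes, Fortnow, van Melkebeek and Vinodchandran~\cite{AFMV}. The best comparison of $\delta^t(x)$ with $b=\beta^t(x)$ that we know of is
\[
b-O(1)\le\delta^t(x)\le b+\min\{K(b),K(t)\}+O(1).
\]
It goes back to \cite{Ben} and \cite[Theorem 7.7.1]{LV}, and Antunes, Souto and Vit\'anyi~\cite{ASV} give a simpler proof. Our upper bound on $\delta^t(x)$ refines that proof. We borrow from it the rescaling of the programs that halt first and the estimate $K(b+K(b))\le K(b)+O(1)$. The matching lower bound is the new half of the identity. The relation between $\delta$ and $\beta$ resembles the one between probability-bounded and expectation-bounded randomness tests~\cite{Gac,Bau}. Vereshchagin and Shen~\cite{VS} survey the equivalences between notions of depth that hold with logarithmic precision on the busy beaver time scale. The function $\omega$ is essentially the inverse of a busy beaver function studied in \cite{BS,And}.

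Bounding $\depth^T(x)$ by $\delta^t(x)$ means proving a time-bounded coding theorem. Juedes, Lathrop and Lutz~\cite{JLL} do so with a recursive increase of time, and the usual proof of the Coding Theorem with exhaustive simulation gives $T=2^{O(t)}$. A polynomial $T$ with a logarithmic loss is known under a hardness assumption~\cite{AF}, or for a probabilistic variant of $K^t$~\cite{LOZ}. The link between deterministic coding and complexity lower bounds is studied by Hu, Lu and Oliveira~\cite{HLO}; see also \cite{AFPS}. Section 5 uses the crossing sequence method of \cite{HU,Pat}. For randomized machines with one work tape, Viola~\cite{Vio} constructed a pseudorandom generator with nearly quadratic stretch. We need exponentially small probabilities within a constant factor, so we count computations directly.

\section{Preliminaries}

We follow the notation of \cite{LV}. Logarithms are binary, and strings are identified with natural numbers. The pairing $\langle\cdot,\cdot\rangle$ is computable and invertible in polynomial time, and $\langle n,u\rangle\ge n$.

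In one step a {\em prefix machine} acts on its work tapes, may read one fresh input bit, and may append one bit to a write-only output tape. If it halts, the bits it has read form the {\em program}. We fix a reference machine $U$ that is universal in the following sense. For every prefix machine $M$ there are a string $\pi$ and a polynomial $P$ such that, if $M(p)=x$ in $t$ steps, then $U(\pi p)=x$ in at most $P(t)$ steps. The number of work tapes of $U$ is arbitrary until Section 5.

\begin{definition}\rm
Write $U^t(p)=x$ if $p$ is a program on which $U$ halts with output $x$ within $t$ steps. The {\em weight} of a set $A$ of programs is $\lambda(A)=\sum_{p\in A}2^{-|p|}$. Put
\[
K^t(x)=\min\{|p|:U^t(p)=x\},\qquad Q^t(x)=\lambda\{p:U^t(p)=x\}.
\]
Omitting the time bound gives $K(x)$ and $Q(x)$. The first shortest program for $x$ is denoted by $x^*$. The minimum of the empty set is $\infty$.
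\end{definition}

Here $t$ is any positive integer. For a time-constructible function one substitutes its value at $|x|$. Constants in $O(\cdot)$ may depend on $U$ and on the algorithms named in a statement, but never on strings, times or significance levels. We use the following standard facts~\cite{LV}.

\begin{theorem}\label{facts}
(i) (Coding Theorem) If $\mu\ge0$ is lower semicomputable and $\sum_x\mu(x)<\infty$, then $K(x)\le-\log\mu(x)+O(1)$. In particular, $K(x)=-\log Q(x)+O(1)$.

(ii) (Symmetry of information) Both $K(x,u)$ and $K(x^*,u)$ equal $K(x)+K(u\mid x^*)+O(1)$.

(iii) $K(u,K(u\mid z)\mid z)=K(u\mid z)+O(1)$, and $K(p)\le|p|+O(1)$ for every halting program $p$.

(iv) For integers $a,a'$ we have $|K(a\mid z)-K(a'\mid z)|\le2\log(|a-a'|+1)+O(1)$.
\end{theorem}

By (ii), if $x$ and $v^*$ are computed from each other by fixed algorithms, then
\begin{equation}\label{same}
K(x)=K(v)+O(1)\qquad\text{and}\qquad K(u\mid x^*)=K(u\mid v^*)+O(1)\ \text{ for all }u.
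\end{equation}

\section{Depth}

\begin{definition}[Logical and Computational Depth]\rm
For a string $x$ put
\[
\delta^t(x)=\log\frac{Q(x)}{Q^t(x)},\qquad
\ldepth_b(x)=\min\{t:\delta^t(x)\le b\},\qquad
\depth^t(x)=K^t(x)-K(x).
\]
\end{definition}

Thus $\ldepth_b(x)\le t$ if and only if $\delta^t(x)\le b$. Bennett's final definition of depth uses the next quantity in place of $\delta^t$.

\begin{definition}[Compressibility of Fast Programs]\rm
For a string $x$ put
\[
\beta^t(x)=\min\{|p|-K(p):U^t(p)=x\}.
\]
\end{definition}

The following lemma says that the weight of an enumerated set of programs determines how far its least compressible member can be compressed. We use it again, for a different family, in Section 4.

\begin{lemma}\label{segment}
Suppose that an algorithm, given $z$, enumerates without repetition a set $S_z$ of halting programs. Let $A$ be a nonempty initial segment, finite or infinite, of the enumeration of $S_z$, and let $k=\lfloor-\log\lambda(A)\rfloor$. Then
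\[
\min_{p\in A}\big(|p|-K(z,p)\big)=k-K(z,k)+O(1).
\]
\end{lemma}

\begin{proof}
For $p\in S_z$ let $A_{z,p}$ be the initial segment ending with $p$, and call $\ell(z,p)=\lfloor-\log\lambda(A_{z,p})\rfloor\ge0$ the {\em level} of $p$. It is computable from $z$ and $p$. The programs of level at least $j$ form an initial segment whose partial weights are all at most $2^{-j}$. Hence
\begin{equation}\label{levels}
\lambda\{p\in S_z:\ell(z,p)\ge j\}\le2^{-j}.
\end{equation}
Also $2^{-k-1}<\lambda(A)\le2^{-k}$, so every member of $A$ has level at least $k$.

($\ge$) For $p\in S_z$ put
\[
\nu(z,p)=\sum_{j=0}^{\ell(z,p)}2^{\,j-|p|-K(z,j)},
\]
and put $\nu(z,p)=0$ otherwise. This function is lower semicomputable, and by (\ref{levels}) its sum is at most $\sum_{z,j}2^{-K(z,j)}\le1$. For $p\in A$ it contains the term $j=k$. The Coding Theorem gives $K(z,p)\le|p|-k+K(z,k)+O(1)$. In particular the minimum exists; call it $m$.

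($\le$) Put
\[
\mu(z,j)=\sum\big\{2^{-K(z,p)}:p\in S_z,\ \ell(z,p)\in\{j,j+1\}\big\}.
\]
This function is lower semicomputable. Each pair $(z,p)$ contributes to at most two values, so its sum is at most $2$. By (\ref{levels}), the members of $A$ of level $k$ or $k+1$ weigh more than $2^{-k-1}-2^{-k-2}=2^{-k-2}$. Each of them satisfies $2^{-K(z,p)}\ge2^{m-|p|}$. Therefore $\mu(z,k)\ge2^{m-k-2}$, and the Coding Theorem gives $K(z,k)\le k-m+O(1)$.
\end{proof}

\begin{theorem}\label{main}
There is a constant $c$ such that the following hold for all $x$ and $t$ and every integer $b$.

(i) If $\beta^t(x)\le b$, then $\ldepth_{b+K(b\mid x^*)+c}(x)\le t$.

(ii) If $\beta^t(x)\ge b$, then $\ldepth_{b+K(b\mid x^*)-c}(x)>t$.

(iii) If $\beta^t(x)=b$, then $\delta^t(x)=b+K(b\mid x^*)+O(1)$ and $K(b\mid x^*)\le K(t\mid x^*)+O(1)$.
\end{theorem}

\begin{proof}
If $Q^t(x)=0$, then $\beta^t(x)=\delta^t(x)=\infty$ and there is nothing to prove. Otherwise put $k=\lfloor-\log Q^t(x)\rfloor$ and $d=k-K(x)$, so that $d=\delta^t(x)+O(1)$.

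Let $S_x$ consist of the programs for $x$, enumerated in order of running time. Those that halt within $t$ steps form an initial segment of weight $Q^t(x)$, and $K(x,p)=K(p)+O(1)$ for each of them. Given $x^*$, the numbers $k$ and $d$ determine each other. So Lemma~\ref{segment} and symmetry of information give
\begin{equation}\label{forward}
\beta^t(x)=k-K(x,k)+O(1)=d-K(d\mid x^*)+O(1).
\end{equation}

We now solve this for $d$. Put $e=b+K(b\mid x^*)$. We claim that
\begin{equation}\label{fixed}
K(e\mid x^*)=K(b\mid x^*)+O(1).
\end{equation}
Let $i=K(b\mid x^*)-K(e\mid x^*)$. Theorem~\ref{facts}(iii) gives $i\ge-O(1)$. On the other hand $b=e-K(e\mid x^*)-i$, so parts (iii) and (iv) of that theorem give
\[
K(b\mid x^*)\le K(e\mid x^*)+2\log(|i|+1)+O(1).
\]
That is, $i\le2\log(|i|+1)+O(1)$. Hence $i\le O(1)$, which proves (\ref{fixed}).

Put $h=d-e$. By (\ref{forward}), (\ref{fixed}) and Theorem~\ref{facts}(iv),
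\[
|\beta^t(x)-b-h|\le2\log(|h|+1)+O(1).
\]
Thus $\beta^t(x)\le b$ forces $h\le O(1)$, and $\beta^t(x)\ge b$ forces $h\ge-O(1)$. Since $\delta^t(x)=e+h+O(1)$, this proves (i), (ii) and the identity in (iii). In the case of (iii) we have $|h|=O(1)$, so $K(b\mid x^*)=K(d\mid x^*)+O(1)$. The last claim follows because $d$ is computable from $x^*$ and $t$.
\end{proof}

Parts (i) and (iii) contain (\ref{old}). This is also true when $t$ is a recursive function and $K(t)$ is the complexity of that function, since $K(t(|x|)\mid x^*)\le K(t)+O(1)$. We next express the result in terms of computational depth.

\begin{theorem}\label{pairs}
There are a constant $c$ and a polynomial $P$ such that the following hold for all $x$, $t$ and $b$.

(i) If $\depth^t(\langle x,y\rangle)\le b$ for some $y$, then $\ldepth_{b+K(b\mid x^*)+c}(x)\le P(t)$.

(ii) If $\depth^{P(t)}(\langle x,y\rangle)\ge b$ for all $y$ with $|y|\le t$, then $\ldepth_{b+K(b\mid x^*)-c}(x)>t$.
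\end{theorem}

\begin{proof}
Let $M_1(p)$ be the first component of $U(p)$, and let $M_2(p)=\langle U(p),p\rangle$. Let $\pi_1,\pi_2$ be the prefixes by which $U$ simulates these machines. Choose $P$ so that these simulations take at most $P(t)$ steps when $U(p)$ takes at most $t$. Note that changing $b$ by $O(1)$ changes $b+K(b\mid x^*)$ by $O(1)$.

(i) Take $p$ with $U^t(p)=\langle x,y\rangle$ and $|p|\le K(x,y)+b$. Then $U^{P(t)}(\pi_1p)=x$. Since $\langle x,y\rangle$ is computable from $\pi_1p$, we have $K(\pi_1p)\ge K(x,y)-O(1)$. So $\beta^{P(t)}(x)\le b+O(1)$, and Theorem~\ref{main}(i) applies.

(ii) Let $U^t(p)=x$. Then $|p|\le t$ and $U^{P(t)}(\pi_2p)=\langle x,p\rangle$. Hence
\[
b\le\depth^{P(t)}(\langle x,p\rangle)\le|p|-K(p)+O(1).
\]
So $\beta^t(x)\ge b-O(1)$, and Theorem~\ref{main}(ii) applies.
\end{proof}

\section{On the size of the correction term}

One might expect the worst case of $K(b\mid x^*)$ to be $K(b)$. However, a string with a finite deficiency above $b$ supplies an upper bound on $b$, and any such bound carries information about $b$. We first compute how much.

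\begin{definition}\rm
For a natural number $b$ put
\[
\omega(b)=\Big\lfloor-\log\sum_{n\ge b}Q(n)\Big\rfloor,\qquad G(b)=K(b,\omega(b))-\omega(b).
\]
\end{definition}

\begin{lemma}\label{G}
(i) $G(b)=\max_{n\ge b}K(b\mid n^*)+O(1)$. In particular, $-O(1)\le G(b)\le K(b)+O(1)$.

(ii) Let $f$ be partial computable. If $f(x^*)\ge b$, then $K(b\mid x^*)\le G(b)+O(1)$.
\end{lemma}

\begin{proof}
(i) Lemma~\ref{segment}, applied to $A=S_b=\{p:U(p)\ge b\}$, gives
\[
\max_{U(p)\ge b}\big(K(b,p)-|p|\big)=G(b)+O(1).
\]
Taking $p=n^*$ shows that $K(b\mid n^*)\le G(b)+O(1)$ for all $n\ge b$. Conversely, let $p$ attain the maximum and put $n=\langle U(p),p\rangle\ge b$. Since $n$ and $p$ are computable from each other,
\[
K(b\mid n^*)=K(b,p)-K(p)+O(1)\ge K(b,p)-|p|-O(1)\ge G(b)-O(1).
\]

(ii) The number $n=\langle f(x^*),x^*\rangle$ is at least $b$, and $n$ and $x^*$ are computable from each other. Apply (\ref{same}) and (i).
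\end{proof}

For the lower bound we need a string that has deficiency $d$ for a long time but does not reveal $d$. We construct one string whose deficiency pauses at every value in a range.

\begin{lemma}\label{stairs}
Let $F$ be a total computable function with $F(t)\ge t$. For every $n$ there are a string $x$ of length $2n+2K(n)$ and times $t_0,\ldots,t_{2n}$ such that

(i) $K(u\mid x^*)=K(u\mid n^*)+O(1)$ for all $u$;

(ii) if $0\le d\le2n$ and $t_d\le s\le F(t_d)$, then $\delta^s(x)$ and $\depth^s(x)$ both equal $d+O(1)$.
\end{lemma}

\begin{proof}
For each integer $a\ge1$ we approximate from below a function $\mu_a$, initially zero. For every halting program $p$ we run the following procedure, dovetailing over all $p$. Let $n=U(p)$. The {\em candidates} of $p$ are the strings $py$ with $|y|=|p|+2n$. We examine them one at a time. For the current candidate $x$ we let $k$ run through $|p|+2n,\ |p|+2n-1,\ldots,|p|$ and do the following.
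\begin{enumerate}
\item Raise $\mu_a(x)$ to $2^{-k}$.
\item Search for the least $t$ with $K^t(x)\le k+2a$.
\item If $Q^{F(t)}(x)>2^{-k}$, reject $x$ and start again with the next candidate. Otherwise set $t_{k-|p|}=t$.
\end{enumerate}
If $x$ passes the test for all $k$, the procedure returns $x$ and its times, and stops.

Halting programs form a prefix-free set, so different programs have different candidates. A rejected candidate has $\mu_a(x)<Q(x)$. For each $p$, at most one candidate is examined and never rejected, and it has $\mu_a(x)\le2^{-|p|}$. So, whether or not the searches end,
\[
\sum_x\mu_a(x)\le\sum_xQ(x)+\sum_p2^{-|p|}\le2.
\]
The Coding Theorem, applied to $\sum_a2^{-a}\mu_a$, gives a constant $c_0$ with $K(x)\le-\log\mu_a(x)+a+c_0$ for all $a$ and $x$. Fix $a\ge c_0$. For this $a$ every search in step 2 ends. There are $2^{|p|+2n}$ candidates, and each rejected one has $Q(x)>2^{-|p|-2n}$. As $\sum_xQ(x)\le1$, not all are rejected, and the procedure returns a string.

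Let $x$ be the string returned for $p=n^*$. It is computable from $p$, and $p$ is the unique prefix of $x$ that is a halting program. By (\ref{same}) we get (i) and $K(x)=|p|+O(1)$. For $t_d\le s\le F(t_d)$, steps 2 and 3 give
\[
|p|+d\le-\log Q^s(x)\le K^s(x)\le|p|+d+2a.
\]
Subtracting $K(x)$ proves (ii).
\end{proof}

\begin{example}\rm
For this string, (\ref{forward}) shows that $\delta^{t_d}(x)-\beta^{t_d}(x)=K(d\mid n^*)+O(1)$. By counting, the difference is at least $\log|x|-O(1)$ for some $d\le2n$. For $d=n$ it is $O(1)$, although the correction term in (\ref{old}) then tends to infinity with $n$.
\end{example}

\begin{theorem}\label{optimal}
(i) If $b\ge0$ and $\beta^t(x)\le b$, then $\delta^t(x)\le b+\min\{G(b),G(t)\}+O(1)$.

(ii) Let $F$ be a total computable function with $F(t)\ge t$. For every sufficiently large $b$ there are $x$ and $t$ such that $\beta^t(x)\le b$ and $\delta^{F(t)}(x)\ge b+G(b)-O(1)$.
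\end{theorem}

\begin{proof}
(i) Recall that $G\ge-O(1)$. For the bound with $G(b)$ we may therefore assume $\delta^t(x)>b$. Let $p$ be the first program for $x$ in order of running time. It halts within $t$ steps, so $b<\delta^t(x)\le-\log Q^t(x)\le|p|$. As $|p|$ is computable from $x^*$, Lemma~\ref{G}(ii) gives $K(b\mid x^*)\le G(b)+O(1)$. Now apply Theorem~\ref{main}(i).

For the bound with $G(t)$ we may assume that $x^*$ runs for more than $t$ steps, since otherwise $\delta^t(x)=O(1)$. Lemma~\ref{G}(ii), with the running time as $f$, gives $K(t\mid x^*)\le G(t)+O(1)$. By Theorem~\ref{main}(iii), $\delta^t(x)\le\beta^t(x)+K(t\mid x^*)+O(1)$, and the bound follows.

(ii) Choose $n\ge b$ with $K(b\mid n^*)=G(b)+O(1)$, and take $x$ from Lemma~\ref{stairs}. Then $K(b\mid x^*)=G(b)+O(1)$. Put $d=b+G(b)-c_1$, where $c_1$ is a constant to be chosen. For large $b$ we have $0\le d\le2b\le2n$. Let $t=t_d$. Then
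\[
\delta^t(x)=b+K(b\mid x^*)-c_1+O(1),
\]
where the $O(1)$ does not depend on $c_1$. If $c_1$ is large enough, Theorem~\ref{main}(ii) excludes $\beta^t(x)\ge b$. Finally, $\delta^{F(t)}(x)=d+O(1)$.
\end{proof}

\begin{corollary}
(i) $K(b)-G(b)\to\infty$, and $G(b)=O(\log K(b))$ for infinitely many $b$.

(ii) Let $f:\mathbb N\to\mathbb N$ be upper semicomputable, and let $F$ be as in Theorem~\ref{optimal}. The implication
\[
\beta^t(x)\le b\ \Longrightarrow\ \delta^{F(t)}(x)\le b+f(b)+O(1)
\]
holds for all $x$, $t$ and $b\ge0$ if and only if $\sum_b2^{-f(b)}<\infty$.
\end{corollary}

\begin{proof}
(i) Clearly $\omega(b)\to\infty$. The first claim follows from
\begin{equation}\label{saving}
G(b)\le K(b)-\omega(b)+2\log(\omega(b)+1)+O(1).
\end{equation}
Given $m$, let $r$ be the largest multiple of $2^{-m}$ that is less than $\sum_nQ(n)$. Enumerate halting programs until their weight exceeds $r$, and let $b_m$ be one more than the largest output seen. Then $\omega(b_m)\ge m$ and $K(b_m)\le m+O(\log m)$. By (\ref{saving}),
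\[
-O(1)\le G(b_m)\le K(b_m)-m+O(\log m).
\]
Hence $G(b_m)=O(\log m)$ and $K(b_m)\ge m-O(\log m)$.

(ii) If the series converges, then $K(b)\le f(b)+O(1)$ by the Coding Theorem, and Theorem~\ref{main}(i) applies. Conversely, the implication and Theorem~\ref{optimal}(ii) give $f(b)\ge G(b)-O(1)$. By Lemma~\ref{G}(i), for every $n$,
\[
\sum_{b\le n}2^{-f(b)}\le O(1)\sum_{b\le n}2^{-K(b\mid n^*)}\le O(1).
\]
So the series converges.
\end{proof}

\section{Depth on one work tape}

We now compare logical depth with the computational depth of $x$ itself. Throughout this section $U$ has a single work tape, with one head.

\begin{lemma}\label{count}
There are dyadic rationals $R^t(x)$, for $t\ge2$, such that $Q^t(x)/2\le R^t(x)\le Q^t(x)$ and the following holds. Given $t$, $n\le t$ and a string $w$ with $|w|\le n$, the sum of $R^t(x)$ over all $x$ of length $n$ extending $w$ can be computed exactly in time $2^{O(\sqrt t\log t)}$.
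\end{lemma}

\begin{proof}
A {\em run} is the sequence of transitions in a halting computation of at most $t$ steps. A transition has weight $1/2$ if it reads an input bit, and weight $1$ otherwise. The weight of a sequence is the product of these weights. Thus $Q^t(x)$ is the total weight of the runs with output $x$.

Let $B$ be the power of two with $\sqrt t\le B<2\sqrt t$. For $0\le a<B$, cut the work tape into the blocks $[a+iB,a+(i+1)B)$. A {\em crossing} is a step, other than the last one, that takes the head to another block. A run is {\em $a$-good} if it has at most $2B$ crossings. A step is a crossing for at most one $a$, and $t\le B^2$. So every run is $a$-good for at least half of the values of $a$. Define $R^t(x)$ as the average over $a$ of the weight of the $a$-good runs with output $x$. This gives the two inequalities.

Fix $a$. The {\em trace} of a run lists the time, state, head position and output length at the start, after each crossing, and at the end. The trace of an $a$-good run has at most $2B+2$ entries of $O(\log t)$ bits. We go through all $2^{O(\sqrt t\log t)}$ lists of this size. We keep those in which the first entry is the initial one, the times increase and are at most $t$, the last entry is halting with output length $n$, and consecutive entries other than the last pair lie in different blocks. It suffices to compute, for each such list, the weight of the runs that have this trace and whose output extends $w$.

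The list divides time into phases. Assign each phase to the block in which it starts. A {\em local run} for a block $Z$ is a choice of transitions for all steps in the phases of $Z$, subject to three conditions.
\begin{itemize}
\item Each phase starts from its entry in the list, and from the contents of $Z$ left by the previous phase of $Z$. Initially $Z$ is blank.
\item Every step is legal and starts with the head in $Z$, and each phase ends with the next entry of the list.
\item Every bit printed in one of the first $|w|$ output positions agrees with $w$.
\end{itemize}
No input bit is read twice, the output is never read, and a block changes only during its own phases. Therefore the runs we want correspond bijectively to the choices of one local run for each visited block, and the weights multiply. The required weight is the product, over the blocks, of the total weight of their local runs.

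Each factor is computed by dynamic programming over the time, state, head position, output length and contents of $Z$. The table has $2^{O(B)}t^{O(1)}$ entries of $O(t)$ bits each.
\end{proof}

A code designed for one time bound $t$ would have to name $t$, which costs more than a constant number of bits. We avoid this by using one code for all $t\ge|x|^2$ and a bounded number of codes for the remaining times.

\begin{theorem}\label{onetape}
Let $U$ have one work tape. For every $\varepsilon>0$ there is a constant $c$ such that, for all $x$ and $t$ and all $T\ge2^{c\,t^{1/2+\varepsilon}}$,
\[
\depth^T(x)-c\le\delta^t(x)\le\depth^t(x)+c.
\]
In particular, if $\ldepth_b(x)\le t$, then $\depth^T(x)\le b+c$.
\end{theorem}

\begin{proof}
The right inequality is that of \cite{AMSV}, and follows from $Q^t(x)\ge2^{-K^t(x)}$. For the left one let $n=|x|$ and assume $Q^t(x)>0$. Then $n\le t$ and $Q^t(x)\ge2^{-t}$. We describe finitely many prefix machines, depending only on $\varepsilon$. One of them will print $x$ in time $2^{O(t^{1/2+\varepsilon})}$ from a program of length at most $-\log Q^t(x)+3$. The theorem then follows from the universality of $U$ and the Coding Theorem.

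{\em Case 1: $t\ge n^2$.} Build a prefix code in stages $j=2,3,\ldots$ At stage $j$, for each $z$ with $|z|\le j$ and $R^{j^2}(z)>0$, compute $k=\lceil-\log R^{j^2}(z)\rceil\le j^2+1$. Request a codeword of length $k+1$ for $z$, unless the same request was made before. The requests for $z$ have distinct values of $k$, all with $2^{-k}\le Q(z)$. Their total weight is therefore at most $Q(z)$, and all requests together weigh at most $1$. The Kraft--Chaitin algorithm assigns the codewords online, in time polynomial in the number and lengths of the requests. By Lemma~\ref{count}, the stages up to $j$ take time $2^{O(j\log j)}$.

The machine generates this code. Whenever the input read so far is a codeword already assigned, it prints the corresponding string and halts. Whenever it is a proper prefix of such a codeword, the machine reads another bit. Since the code is prefix-free, a codeword assigned by stage $j$ is decoded by the end of that stage, and no further bit is read. Take $j=\max\{2,\lceil\sqrt t\,\rceil\}\ge n$. As $R^{j^2}(x)\ge Q^t(x)/2$, by stage $j$ the string $x$ has a codeword of length at most $-\log Q^t(x)+3$.

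{\em Case 2: $n\le t<n^2$.} Let $m=\lceil1/\varepsilon\rceil$. For $0\le i\le m$ put $s_i(l)=\max\{2,\lceil l^{1+i/m}\rceil\}$. We define one machine $M_i$ for each $i$. Order all strings $z$ by length and then lexicographically. Give them consecutive half-open intervals $I_z$ of length $R^{s_i(|z|)}(z)$, starting at $0$. These lie in $[0,1)$, because $I_z$ has length at most $Q(z)$.

For a string $u$ let $J_u=[0.u,\ 0.u+2^{-|u|})$. Having read $u$, the machine $M_i$ searches for the $z$ with $0.u\in I_z$. Using Lemma~\ref{count}, it adds up the intervals of the strings of lengths $0,1,2,\ldots$ until the sum exceeds $0.u$. This gives $|z|$, and further calls of the lemma give the bits of $z$ one at a time. If $J_u\subseteq I_z$, the machine prints $z$ and halts. Otherwise it reads another bit.

Take the least $i$ with $s_i(n)\ge t$. Then $s_i(n)\le tn^{1/m}+1\le2t^{1+\varepsilon}$. The interval $I_x$ has length at least $Q^t(x)/2$, so it contains some $J_v$ with $|v|\le-\log Q^t(x)+3\le t+3$. Every prefix $u$ of $v$ has $0.u\le0.v$. Hence the search for $u$ ends at a string that does not come after $x$, and so has length at most $n$. The machine halts on some prefix $u$ of $v$, and its output is $x$ because $J_u$ meets $I_x$. It makes $O(tn)$ calls of Lemma~\ref{count}, each with time parameter at most $2t^{1+\varepsilon}$. This takes time $2^{O(t^{1/2+\varepsilon})}$.
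\end{proof}

We end with an obstacle to lowering the exponent. The argument is a diagonalization of the usual kind; compare \cite{AFPS,HLO}. We know of no superquadratic lower bound like the one in its conclusion; see the discussion in \cite{Vio}.

\begin{theorem}
Suppose that $U$ has one work tape and simulates each one-work-tape prefix machine with a constant-factor slowdown. Suppose that Theorem~\ref{onetape} holds with an exponent $0<\gamma<1/2$ in place of $1/2+\varepsilon$. Then some language in $\mathrm{DTIME}(2^{O(n)})$ is not decided by any bounded-error randomized one-tape machine in time $O(n^a)$, for any $a$ with $2\le a<1/\gamma$.
\end{theorem}

\begin{proof}
For large $n$ let $m=\lceil\log n\rceil^2$, and let $x_n$ be the first string of length $m$ with $K^{2^n}(x_n)\ge m$. Let $L$ consist of the words $1^i0^{n-i}$ such that $1\le i\le m$ and the $i$th bit of $x_n$ is $1$. Exhaustive search decides $L$ in time $2^{O(n)}$.

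Suppose that a bounded-error one-tape machine decides $L$ in time $O(n^a)$. Consider the one-work-tape prefix machine that reads a self-delimiting code for $n$ and then uses its input bits as coins. For each $i\le m$ it runs the machine for $L$ on $1^i0^{n-i}$ a total of $\Theta(\log n)$ times and prints the majority answer. Preparing the tape for each repetition takes $O(n^a)$ steps, since $a\ge2$. It prints $x_n$ with probability at least $1/2$.

Hence $Q^t(x_n)\ge n^{-O(1)}$ for some $t=O(n^a\log^3n)$. Both $\delta^t(x_n)$ and $K(x_n)$ are then $O(\log n)$. Since $a\gamma<1$, we have $ct^\gamma\le n$ for large $n$. Therefore
\[
m-O(\log n)\le\depth^{2^n}(x_n)\le\delta^t(x_n)+c=O(\log n),
\]
which is false for large $n$.
\end{proof}

\end{document}
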